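# The Momentum-based Adaptive Matrix Solves a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attack AdaMI replaces the sign function of MI-FGSM with a diagonal matrix built from past momenta. We determine what this matrix computes. Consider a smooth loss near a nondegenerate manifold of maximizers, with a small step-size, a long memory and vanishingly small gradient noise. We prove that the rescaled matrix converges to the least-trace diagonal majorant of the negative Hessian. This is the dual optimum of the Goemans–Williamson semidefinite program (SDP), and the second moment of the steps solves the primal. On a slower time scale, the iterate follows a subgradient flow of the SDP value, which measures worst-case $\ell_\infty$ sharpness within a factor $\pi/2$. Both results also hold for RMSProp and Adam, and they allow any number of simultaneously unstable directions. Finally, the projected iteration without momentum solves the MaxCut SDP of any unweighted graph to fixed relative accuracy in polylogarithmically many gradient steps.

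## I. Introduction

An adversarial example (AE) is usually generated by maximizing a loss over a small box. PGD [2] and MI-FGSM [3] do this with sign steps. Tao et al. [1] proposed AdaMI, which instead divides each coordinate of the momentum by its running root mean square, and they reported better transferability. A second moment of this kind was used earlier for training in [4].

The analysis in [1] is a regret-type bound for concave losses, and it leaves the role of the matrix open. Adaptive matrices are often described as diagonal approximations of the Hessian. *Which diagonal matrix does the algorithm actually find?* Transferability has been linked empirically to flat maxima, which RAP [5] and PGN [6] seek at extra cost. *Does the adaptive matrix already seek flat maxima, and in which sense?* Images have many pixels. *Can the matrix be learned in far fewer steps than there are coordinates?*

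The same questions arise for RMSProp [7] and Adam [8]. Cohen et al. [9] observed that full-batch adaptive methods keep the preconditioned Hessian at its stability threshold. The closest work to ours is the theory of central flows [10]. It predicts that the stationary preconditioner of RMSProp solves a convex program, which becomes the dual of the MaxCut SDP when the gradient is negligible. It also predicts that oscillations reduce curvature. These predictions are due to [10], where they rest on an informal averaging argument and on experiments.

Rigorous results cover other situations. Arora, Li and Panigrahi [11] derive a sharpness-reducing flow for slightly perturbed normalized gradient descent, assuming a simple top eigenvalue. Damian, Nichani and Lee [12] treat gradient descent with one unstable direction. Li, Wen and Lyu [13] treat Adam when gradient noise drives the motion, and they obtain a different notion of sharpness. Loh et al. [14] study RMSProp on quadratics as a dynamical system. As far as we know, the SDP prediction has not been proved even for general quadratics. A single-direction analysis cannot give it, because the SDP optimum often has rank greater than one.

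Our contributions are as follows.

- We prove that AdaMI, Adam and RMSProp find both the dual and the primal optimum of the SDP defined by the Hessian (Theorem 1). We assume no gap at the top of the spectrum and no strict complementarity.
- We identify their slow motion as a subgradient flow of the SDP value, with the exact dependence on momentum (Theorem 2).
- For strongly diagonally dominant quadratics, which encode MaxCut, we prove that a number of steps polylogarithmic in the dimension suffices (Theorem 3).

## II. Optimization Problems

The attack problem is to maximize a loss $J$ over a box $\mathbf Q\subset\mathbb R^d$. Write $H(x)=-\nabla^2J(x)$. At an interior local maximizer $p$, the worst loss of value under a perturbation of size $r$ is

$$\max_{\|z\|_\infty\le r}\big(J(p)-J(p+z)\big)=\frac{r^2}{2}\max_{s\in\{\pm1\}^d}s^\top H(p)s+O(r^3).$$

The Goemans–Williamson relaxation [15] of the last maximum, and its dual, are

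$$S(H)=\max\{\langle H,X\rangle: X\succeq0,\ X_{ii}=1\}=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq H\}.\tag{1}$$

Both programs are strictly feasible, so both optima are attained and satisfy $(D-H)X=0$. The dual optimum is unique (Lemma 1). For $H=H(p)$, we write $S(p)$ for the value, $D(p)$ for the dual optimum and $\mathcal X(p)$ for the set of primal optima.

Let $H\succeq0$ and let $X$ be feasible. Nesterov [16] showed that the sign $s$ of a centered Gaussian vector with covariance $X$ satisfies $\mathbb E\,s^\top Hs\ge\frac2\pi\langle H,X\rangle$. Hence

$$\tfrac2\pi S(H)\le\max_s s^\top Hs\le S(H).$$

Approximating the middle quantity within a better constant factor is NP-hard [17].

## III. Optimization-based Attacks

We study the following iteration, started from $g_0=0$ and $V_0=\alpha^2I$:

$$\begin{aligned}
g_{t+1}&=\mu g_t+\nabla J(x_t)+\zeta_t,\\
V_{t+1}&=\beta V_t+(1-\beta)\operatorname{diag}(\hat g_t)^2,\\
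x_{t+1}&=\operatorname{Clip}_{\mathbf Q}\big(x_t+\alpha V_{t+1}^{-1/2}g_{t+1}\big).
\end{aligned}\tag{2}$$

Here $0\le\mu<1$, and the $\zeta_t$ are independent and uniform on $[-\sigma,\sigma]^d$. Following [1], there are two choices of $\hat g_t$.

- **AdaMI** uses the momentum, $\hat g_t=g_{t+1}$. At $\beta=0$ it takes sign steps, as MI-FGSM does.
- **AdaMI-G** uses the gradient, $\hat g_t=\nabla J(x_t)+\zeta_t$. It is Adam without bias correction, with learning rate $\alpha/(1-\mu)$.

Both reduce to RMSProp when $\mu=0$. Unlike [1], we keep $\alpha$ and $\mu$ constant, do not divide the gradient by its $\ell_1$ norm, and add no floor to $V_t$. The noise serves only to exclude exceptional trajectories, such as one that starts exactly at a maximizer.

Throughout, we put

$$P_t=V_{t+1}^{1/2}/\alpha,\qquad \theta=1-\beta,\qquad \Lambda=2(1+\mu).$$

We set $\kappa=1$ for AdaMI and $\kappa=(1+\mu)^2$ for AdaMI-G.

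## IV. The Connection between AdaMI and the SDP

We first describe the connection informally, in the spirit of [10]. A sign step has $s_i^2=1$ at every iteration. The normalized step $V_{t+1}^{-1/2}g_{t+1}$ of AdaMI satisfies this only on average, a view of RMSProp also taken in [18]. Its second moment is therefore feasible for the primal problem in (1).

With $P$ frozen, the heavy-ball iteration is unstable unless $\Lambda P\succeq H$, which is dual feasibility. An oscillation can then persist only in $\ker(\Lambda P-H)$, which is complementary slackness.

Two examples show how this differs from the sign function.

**Example 1.** Let $J=-\frac12(x_1-x_2)^2-\frac K2(x_1+x_2)^2$, and start AdaMI with $\beta=0$ at $(\alpha/2,-\alpha/2)$. If $\sigma<(1-\mu)^2\alpha$, the steps alternate between $\pm\alpha s$ forever, where $s=(1,-1)$. Here $s^\top Hs=4$ while $S(H)\ge4K$. Thus sign steps can miss the sharp direction by an arbitrary factor.

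**Example 2.** Let $d=3$ and $H=4I-\mathbf 1\mathbf 1^\top$. Then $S(H)=12$, while every sign vector has $s^\top Hs\le11$. To attain $S(H)$, the iterate must keep changing its direction of oscillation within a plane. It cannot settle into an orbit of period two.

The proofs therefore make no attempt to describe the orbit. They show that an instability cannot go unnoticed for long, and that the burst of oscillation which corrects it is small.

## V. Main Results

**Assumption 1.** The loss $J$ is smooth. The set $\Gamma\subset\operatorname{int}\mathbf Q$ is a compact connected smooth manifold without boundary, consisting of local maximizers. For all $p\in\Gamma$, we have $\ker H(p)=T_p\Gamma$ and $H_{ii}(p)>0$ for every $i$.

A single nondegenerate maximizer is allowed. Concavity is not assumed.

**Theorem 1.** *Under Assumption 1, fix $\mu\in[0,1)$, $\nu\in(0,2)$ and $q\ge6$. Let $1-\beta=\alpha^\nu$, $\sigma=\alpha^q$ and $\ell=\log(1/\alpha)$. There are a neighborhood $\mathcal N_0$ of $\Gamma$ and constants $c,C>0$ with the following property for both variants of (2).*

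*Let $\alpha$ be small, $x_0\in\mathcal N_0$ and $t_0=\lceil C\alpha^{-1-\nu/2}\rceil$. With probability at least $1-e^{-c\ell^2}$, the following hold for every $t\in[t_0,\alpha^{-q}]$, where $p$ is the point of $\Gamma$ nearest to $x_t$.*

*(i) $|x_t-p|\le C\alpha\ell^2$ and $\lambda_{\max}(P_t^{-1}H(x_t))\le\Lambda+C\ell^2\sqr{}t{1-\beta}$.*

*(ii) $\|\Lambda P_t-D(p)\|\le\alpha^c$.*

*(iii) With $m=\lceil1/\theta\rceil$, the matrix*

$$X_t=\frac{\kappa}{m\alpha^2}\sum_{j=t+1}^{t+m}(x_{j+1}-x_j)(x_{j+1}-x_j)^\top$$

*satisfies $|(X_t)_{ii}-1|\le\alpha^c$ for all $i$, and $|\langle H(p),X_t\rangle-S(p)|\le\alpha^c$.*

For a positive diagonal $P$, write $|u|_P^2=u^\top Pu$. Let $\operatorname{grad}_P$ denote the gradient on $\Gamma$ for this inner product.

**Theorem 2.** *Suppose in addition that $\nu\in(1,2)$, and fix $T>0$. On the event of Theorem 1, the path $\tau\mapsto x_{t_0+\lfloor\tau/\alpha^2\rfloor}$, $0\le\tau\le T$, is within uniform distance $o(1)$, as $\alpha\to0$, of a Lipschitz curve on $\Gamma$ that satisfies almost everywhere*

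$$\dot p\in\big\{-\omega\operatorname{grad}_{D(p)}\langle H(\cdot),X\rangle(p):X\in\mathcal X(p)\big\},\qquad \omega=\frac{1+\mu}{4\kappa(1-\mu)}.\tag{3}$$

*Along every such curve, $\frac{d}{d\tau}S(p)=-\omega^{-1}|\dot p|^2_{D(p)}$ almost everywhere.*

The constants in Theorem 1 may depend on $J$ and $d$. The next theorem has absolute constants, and its proof uses the clipping in (2).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $J(x)=-\frac12x^\top Hx$, where $H$ is symmetric, $1/\chi\le H_{ii}\le1$ and $\sum_{j\ne i}|H_{ij}|\le H_{ii}/2$. For $0<\gamma\le\frac12$, put $n=\lceil C\gamma^{-1}\log(d\chi/\gamma)\rceil$. Run (2) on $[-\epsilon,\epsilon]^d$ for $T=n^8$ steps with*

$$x_0=0,\quad\mu=0,\quad\alpha=\epsilon/n^2,\quad1-\beta=n^{-7},\quad\sigma=\alpha\gamma/(\chi dn^2).$$

*Let $X$ be the average outer product of the vectors $V_{t+1}^{-1/2}g_{t+1}$, $t<T$. Let $\bar D$ be the average of $(2+\gamma)P_t$ over $\gamma T\le t<T$. With probability at least $1-\gamma$,*

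$$\bar D\succeq H,\qquad X_{ii}\le1+\gamma,\qquad\langle H,X\rangle\ge(1-C\gamma)\operatorname{tr}\bar D.$$

We add several remarks.

- **Rounding.** Sum the steps in Theorem 1(iii) with independent standard Gaussian weights, and take the sign $s$. By [16], $\mathbb E\,s^\top H(p)s\ge(2/\pi-o(1))S(p)$. One extra vector of memory thus turns the oscillation into a $2/\pi$-approximation of the worst local $\ell_\infty$ perturbation.
- **Flat maxima.** Equation (3) is a subgradient flow of $S$. The quantity it decreases is within a factor $\pi/2$ of the second-order sharpness that RAP targets with an inner optimization loop.
- **The role of momentum.** In AdaMI, momentum speeds up the flow by a factor $(1+\mu)/(1-\mu)$. The two adaptive matrices find the same SDP optimum. At equal $\alpha$, the momentum-based one flattens $(1+\mu)^2$ times faster.
- **Saturated pixels.** Suppose the run starts on a face of $\mathbf Q$, and the gradient points strictly outward in the saturated coordinates near $\Gamma$. These coordinates stay clipped, and Theorems 1 and 2 apply to the restriction of $J$ to that face.
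- **MaxCut.** Let $L$ be the Laplacian of a graph with nonnegative weights and no isolated vertices. A multiple of $L+\operatorname{diag}(L)$ satisfies the hypotheses of Theorem 3, with $\chi$ the ratio of the extreme degrees. Adding $\operatorname{diag}(L)$ shifts the objective by $\operatorname{tr}L\le S(L)$, so the MaxCut SDP is solved to relative error $O(\gamma)$. Dedicated solvers such as [19] are faster. What is new is that projected RMSProp is itself such a solver.

## VI. Conclusion

Replacing the sign function with a running root mean square relaxes sign vectors to correlation matrices, and the resulting dynamics solve the relaxed problem. This identifies both the diagonal matrix that AdaMI learns and the sharpness that it reduces. It also proves the SDP prediction of [10] near a manifold of optima, and extends it to every $\mu<1$.

Our results concern small steps and long runs. They do not describe ten-step attacks, and they do not prove that flatness causes transferability. Two problems remain open: Theorem 2 for $\nu\le1$, and Theorem 3 for all positive semidefinite matrices.

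## Appendix

### A. Preliminaries

**Lemma 1.** *Let $D$ be a dual optimum in (1). Every diagonal $G\succeq H$ satisfies*

$$\|G-D\|_F^2\le d\,\|G-H\|\,(\operatorname{tr}G-S(H)).$$

*In particular, $D$ is unique and is locally $\frac12$-Hölder in $H$.*

*Proof.* Let $X$ be a primal optimum. The diagonal of $(G-H)X=(G-D)X$ is $G-D$. Moreover,

$$\|(G-H)X\|_F^2\le\|G-H\|\,\|X\|\,\langle G-H,X\rangle,$$

and $\|X\|\le d$. For continuity, take $G=D'+\|H-H'\|I$, where $D'$ is optimal for $H'$. ∎

In Appendices A–D, $\alpha$ is small, and constants depend only on $J,\Gamma,\mu,\nu,q$. Put $f=J|_\Gamma-J$. By Assumption 1, we may choose a closed tube $\mathcal N$ around $\Gamma$ such that the tube of twice the radius lies in $\operatorname{int}\mathbf Q$ and satisfies

$$f\asymp|\nabla f|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2,\qquad H_{ii}\ge2c_0(\Lambda+1),\tag{4}$$

for some $c_0\in(0,\frac12]$. Let $\mathcal N_0=\{x\in\mathcal N:f(x)\le f_0\}$, where $f_0>0$ is so small that $f>2f_0$ between the two tubes.

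Modify $J$ outside the larger tube so that its derivatives are bounded, and remove the clipping. Lemma 3 will show that this does not change the run.

Set $h=\alpha/\sqrt\theta$, which is a positive power of $\alpha$. Define

$$u_t=\frac{x_{t+1}-x_t}{h},\qquad r_t=\frac{P_t^{-1}\hat g_t}{h},\qquad\gamma_t=\big(\lambda_{\max}(P_t^{-1}H(x_t))-\Lambda\big)_+.$$

Then $P_{-1}=I$, $u_{-1}=0$ and $P_t\preceq CI/\alpha$. The iteration becomes

$$P_tu_t-\mu P_{t-1}u_{t-1}=-\nabla f(x_t)/h+\zeta_t/h,\tag{5}$$

$$\beta P_{t-1,i}^2=P_{t,i}^2(1-r_{t,i}^2),\tag{6}$$

with $|\zeta_t|/h\le\theta^2$. For AdaMI, $r_t=u_t$. For AdaMI-G, $r_t=u_t-\mu P_t^{-1}P_{t-1}u_{t-1}$. With $\mu'=(1+\mu)/2$, both variants satisfy

$$u_{t,i}^2\le\mu'u_{t-1,i}^2+r_{t,i}^2/(1-\mu').\tag{7}$$

Since $|r_{t,i}|\le1$, the vectors $u_t$ are bounded. The amplitude of the oscillation is measured by

$$a_t=|u_t|+|u_{t-1}|+\sqrt\theta.$$

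### B. Detection of Instability

For $\delta\in[\sqrt\theta,1]$, put $n_\delta=\lceil\ell^2/\delta\rceil$. Call a time $s$ *$\delta$-quiet* if

$$|u_t|+\|\log P_t-\log P_s\|+|x_t-x_s|\le c_1\delta\qquad(s\le t\le s+n_\delta).$$

The next proof adapts the two-run coupling used for saddle points in [20].

**Lemma 2.** *If $c_1$ is small enough, then for each $s$ and $\delta$,*

$$\Pr\big(x_s\in\mathcal N,\ P_s\succeq c_0I,\ \gamma_s\ge\delta,\ s\text{ is }\delta\text{-quiet}\big)\le e^{-c\ell^2}.$$

*Proof.* Condition on all noise except $\zeta_{s+1}$, and assume the first three conditions. Measure vectors in $|\cdot|_{P_s}$. In this norm, $B=P_s^{-1}H(x_s)$ is self-adjoint and uniformly bounded. Let $\xi$ be a unit top eigenvector.

Take two quiet runs whose values of $\zeta_{s+1}$ differ by $hrP_s\xi$, where $r\in\mathbb R$. A tilde denotes the difference between the runs.

Put $k_t=P_{t-1}^{-1}(\nabla J(x_t)+\zeta_t)/h$. Coordinatewise,

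$$u_t=\frac{\mu u_{t-1}+k_t}{\sqrt{\beta+\hat k_t^2}},\qquad\frac{P_t}{P_{t-1}}=\sqrt{\beta+\hat k_t^2},$$

where $\hat k_t=\mu u_{t-1}+k_t$ for AdaMI and $\hat k_t=k_t$ for AdaMI-G. Quietness gives $k_{t,i}=O(c_1\delta)$. For $s+2\le t\le s+n_\delta$, it also gives

$$\tilde k_t=-B\tilde x_t/h+O(c_1\delta)\big(|\tilde x_t|/h+|\widetilde{\log P}_{t-1}|\big).$$

Since $\theta=o(\delta)$, the vector $Z_t=(\tilde x_{t+1}/h,\tilde u_t,\widetilde{\log P}_t)$ satisfies

$$Z_{s+1}=r(\xi,\xi,0)+O(c_1\delta|r|),\qquad Z_t=AZ_{t-1}+O(c_1\delta|Z_{t-1}|).\tag{8}$$

Here $A$ is the identity on the third component. On the first two, it has one block $M=\begin{pmatrix}1-\lambda&\mu\\-\lambda&\mu\end{pmatrix}$ for each eigenvalue $\lambda$ of $B$. The eigenvalues of $M$ solve $z^2-(1+\mu-\lambda)z+\mu=0$, and the eigenvectors are $(z,z-1)$.

We choose a uniformly equivalent norm on each block. If the spectral radius exceeds $(1+\sqrt\mu)/2$, the two roots are real and uniformly separated, and we use eigenvector coordinates. Otherwise we use $\sum_{j\ge0}|M^jw|$, in which $M$ is a contraction.

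At most $d$ roots have modulus above 1. The block of $\xi$ has a root $z_1\le-1-\delta$, because its polynomial is nonpositive at $-1-\delta$. Let $\delta'=\delta/(d+1)$. Some interval $(\varrho,\varrho+\delta')\subset(1,1+\delta)$ contains no modulus of a root. Splitting the space at this gap gives

$$|AZ^+|\ge(\varrho+\delta')|Z^+|,\qquad|AZ^-|\le\varrho|Z^-|.$$

The coefficient of $(z_1,z_1-1)$ in $(1,1)$ is $1/(z_1-z_2)$. Hence $|Z_{s+1}^+|\ge c|r|$, and $Z_{s+1}$ lies in a cone $|Z^+|\ge c'|Z^-|$ with $c'$ independent of small $c_1$. If $c_1$ is small enough, (8) preserves this cone and multiplies $|Z^+|$ by at least $1+\delta'/2$ at each step.

Quietness bounds $|Z_{s+n_\delta}|$ by $\alpha^{-C}$, so $|r|\le\alpha^{-C}e^{-c\ell^2}$. On every line parallel to $P_s\xi$, the quiet values of $\zeta_{s+1}$ therefore have diameter at most $\alpha^{-C}e^{-c\ell^2}$. Since $\sigma=\alpha^q$, Fubini's theorem completes the proof. ∎

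By a union bound, we exclude the events of Lemma 2 for all $s\le2\alpha^{-q}$ and all powers of two $\delta\in[\sqrt\theta,1]$. The rest of the proof of Theorems 1 and 2 is deterministic and uses only times in this range.

**Lemma 3.** *At all these times, $x_t\in\mathcal N$ and $P_t\succeq c_0I$. For $t\ge t_1=\lceil C/(h\theta)\rceil$, also $P_t\preceq CI$. For fixed $\delta$, every window of $\ell^4$ steps contains a $\delta$-quiet time $s$ with $a_s=o(1)$.*

*Proof.* We prove the first statement by induction on $t$, and obtain the others along the way.

*Quiet times.* On a window of $\ell^4$ steps with $P\succeq c_0I$, equation (6) gives $\sum_{t,i}-\log(1-r_{t,i}^2)\le C\ell$. Some block of $3n_\delta$ steps therefore contributes $o(1)$. On it, $\log P$ varies by $o(1)$ and $x$ varies by $O(hn_\delta)=o(1)$. By (7), $u_t=o(1)$ after its first third. This gives the required quiet time.

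*The lower bound.* Suppose $P_{t,i}<c_0$ for the first time. Since $P$ decreases by at most a factor $\sqrt\beta$ per step, we have $t\ge c/\theta$, and $P_{s,i}\le2c_0$ during the preceding $\ell^4$ steps. By (4), $\gamma_s\ge1$ throughout this window. The window contains a 1-quiet time, which we have excluded.

*Confinement and the upper bound.* Put $e_t=|u_t|_{P_t}^2$ and $F_t=f(x_{t+1})/h^2+e_t/2$. Taylor's formula, (5), (6) and $P_{t-1}\preceq\beta^{-1/2}P_t$ give

$$\begin{aligned}
F_t-F_{t-1}&\le-\tfrac{1-\mu'}2(e_t+e_{t-1})+C|u_t|^2+\theta,\\
\operatorname{tr}P_t-\operatorname{tr}P_{t-1}&\le C(e_t+e_{t-1})-\tfrac\theta2\operatorname{tr}P_t,\\
\log\det P_t-\log\det P_{t-1}&\ge\tfrac12|r_t|^2-C\theta.
\end{aligned}$$

Define

$$W_t=F_t+c_2\operatorname{tr}P_t+C_2|u_t|^2-C_3\log\det P_t+C_4.$$

Choose $c_2$ small, and then $C_2,C_3,C_4$ successively large. Using (7), we obtain $W_t\ge F_t+c\operatorname{tr}P_t$ and

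$$W_t-W_{t-1}\le-c(e_t+e_{t-1})-c\theta\operatorname{tr}P_t+C\theta.$$

By (4) and (5), $f(x_{t+1})/h^2\le C+C(e_t+e_{t-1})\operatorname{tr}P_t$. Since $P_t\succeq c_0I$, this yields $W_t\le C(e_t+e_{t-1}+\operatorname{tr}P_t)^2$. Hence

$$W_t-W_{t-1}\le-c\theta\sqrt{W_t}+C\theta.$$

Initially $W_{-1}\le f_0/h^2+C$. It follows that $f(x_{t+1})\le f_0+Ch^2$, so steps of length $O(h)$ cannot leave $\mathcal N$. Also, $\sqrt{W_t}$ decreases by $c\theta$ per step until it reaches a constant level, and it stays bounded afterwards. This proves the upper bound on $P_t$. ∎

### C. Control of Bursts

For $t>t_1$, define

$$\begin{gathered}
R_t=\Lambda P_t-H(x_t),\qquad y_t=\tfrac12(x_t+x_{t+1}),\qquad b_t=|u_t+u_{t-1}|,\\
\eta_t=a_t(a_t+h),\qquad\rho_t=b_t+b_{t+1}+\eta_ta_t.
\end{gathered}$$

The quantity $\rho_t$ measures the departure from exact alternation of the steps. Equations (4)–(6) imply

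$$P_t-P_{t-1}=O(a_t^2),\qquad\operatorname{dist}(x_t,\Gamma)\le Cha_t,\qquad a_{t+1}+\rho_t\le Ca_t,$$

and

$$P_t(u_t-\mu u_{t-1})=-\nabla f(x_t)/h+O(a_t^3).\tag{9}$$

**Lemma 4.** *There are numbers $E_t,L_t=O(a_t^2)$ and points $p_t\in\Gamma$, with $|x_t-p_t|\le Cha_t$, such that*

$$E_t-E_{t-1}\le-cb_t^2+C\eta_ta_t^2,\qquad|R_tu_t|\le C\rho_t,\tag{10}$$

$$L_t-L_{t-1}\le-\tfrac12u_t^\top R_tu_t+C\eta_ta_t^2,\tag{11}$$

$$p_{t+1}-p_t=-\frac{h^2}{8(1-\mu)}\operatorname{grad}_{P_t}\langle H(\cdot),u_tu_t^\top\rangle(p_t)+O(h^2\rho_ta_t+ha_t^3).\tag{12}$$

*Moreover, $L_t\ge c|u_t|^2$ whenever $\gamma_t\le c$.*

*Proof.* Put

$$E_t=\tfrac14u_t^\top R_tu_t+2f(y_t)/h^2,\qquad N_t=f(x_{t+1})/h^2-\tfrac\mu2|u_t|_{P_t}^2.$$

Expanding $f$ to second order at $x_t$ and substituting (9) gives

$$\begin{aligned}
E_t-E_{t-1}&=-\tfrac{1-\mu}2|u_t+u_{t-1}|_{P_t}^2+O(\eta_ta_t^2),\\
N_t-N_{t-1}&=-\tfrac12u_t^\top R_tu_t+\tfrac\mu2|u_t+u_{t-1}|_{P_t}^2+O(\eta_ta_t^2).
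\end{aligned}$$

Thus $L_t=N_t+KE_t$ satisfies (11) for any constant $K\ge\mu/(1-\mu)$. Expanding at $y_t$ instead gives

$$L_t=\frac{1-\mu}4|u_t|_{P_t}^2+\frac{2K-1}8u_t^\top R_tu_t+(2K+1)\frac{f(y_t)}{h^2}+\frac{\langle\nabla f(y_t),u_t\rangle}{2h}+O(h|u_t|^3).$$

For large $K$, the bound $|\nabla f|^2\le Cf$ absorbs the inner product. The lower bound on $L_t$ then follows from $R_t\succeq-\gamma_tP_t$.

Taking the difference of (9) at times $t+1$ and $t$ gives

$$R_tu_t=P_t\big((u_{t+1}+u_t)+\mu(u_t+u_{t-1})\big)+O(\eta_ta_t),$$

which completes (10). Taking their sum gives $|\nabla f(y_t)|\le Ch\rho_t$. Hence some $\bar p\in\Gamma$ has $|y_t-\bar p|\le Ch\rho_t$.

Let $\Phi(w,P)$ be the point of $\Gamma$ nearest to $w$ in $|\cdot|_P$. This map is smooth near $\Gamma$, and $\partial_P\Phi=O(\operatorname{dist}(w,\Gamma))$. Define

$$w_t=x_t+\frac{\mu h}{1-\mu}u_{t-1},\qquad p_t=\Phi(w_t,P_{t-1}).$$

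By (9), $w_{t+1}-w_t=-(1-\mu)^{-1}P_t^{-1}\nabla f(x_t)+O(ha_t^3)$. The midpoint of $w_t$ and $w_{t+1}$ is $\bar p+O(h\rho_t)$. Expansion of $\Phi$ at this midpoint gives

$$p_{t+1}-p_t=-(1-\mu)^{-1}\Pi P_t^{-1}\nabla f(x_t)+O(h^2\rho_ta_t+ha_t^3),$$

where $\Pi$ is the $P_t$-orthogonal projection onto $T_{\bar p}\Gamma$. Since $x_t-\bar p=-hu_t/2+O(h\rho_t)$,

$$\nabla f(x_t)=H(\bar p)(x_t-\bar p)+\tfrac{h^2}8\nabla^3f(\bar p)[u_t,u_t]+O(h^2\rho_ta_t+h^3a_t^3).$$

Now $\Pi P_t^{-1}H(\bar p)=0$ and $|\bar p-p_t|\le Cha_t$, which proves (12). ∎

In particular, $|p_{t+1}-p_t|\le Cha_t^2$. The next lemma shows that an oscillation damps itself by enlarging $P$.

**Lemma 5.** *There is $\delta_0>0$ such that, if $s>t_1$ and $a_s+\gamma_s+\theta m\le\delta\le\delta_0$, then*

$$a_t+\gamma_t+\frac{|x_t-x_s|}{h}+\sum_{s<j\le t}a_j^2\le C\delta\qquad(s\le t\le s+m).$$

*Proof.* Let

$$A_t=\max_{s\le j\le t}a_j+\sum_{s<j\le t}a_j^2,\qquad z_{j,i}=\sum_{s<k\le j}u_{k,i}^2.$$

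Suppose for now that $A_t$ is below a small constant. Lemma 4 gives $|x_j-x_s|\le ChA_t$ for $s\le j\le t$. Equations (6) and (7) give $P_{j,i}-P_{s,i}\ge cz_{j,i}-C\delta$. Therefore

$$R_j\succeq c\operatorname{diag}(z_j)-C(\delta+hA_t)I.\tag{13}$$

In particular, the lower bound on $L_j$ applies. Sum (11), using (13) and $\sum_{s<k\le j}z_{k,i}u_{k,i}^2\ge z_{j,i}^2/2$. This gives

$$|u_j|^2+|z_j|^2\le C\delta^2+C\delta A_t+C(h+A_t)A_t^2.$$

On the other hand, $A_t\le C(\delta+\max_{s\le j\le t}|u_j|+|z_t|)$. Absorbing the last term of the preceding display yields $A_t\le C\delta$.

Since $A_s\le\delta$ and $A_{t+1}\le CA_t$, the provisional assumption holds by induction when $\delta_0$ is small. The bound on $\gamma_t$ follows from (13). ∎

**Lemma 6.** *For $t\ge t_1+1/\theta$, we have $a_t+\gamma_t\le C\ell^2\sqrt\theta$.*

*Proof.* Suppose $a_s+\gamma_s\le\delta$, where $\delta\in[\ell^2\sqrt\theta,\delta_0/2]$ is a power of two. Put $n=n_{\delta/4}$ and $m=2n\lceil\ell\rceil$. Then $\theta m=O(\delta/\ell)$, so Lemma 5 applies to the next $m$ steps.

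One of the $\lceil\ell\rceil$ blocks of length $2n$ has $\sum a_j^2\le C\delta/\ell$. Its first half contains a time $s'>s$ with $a_{s'}^2\le C\delta^2/\ell$. For $s'\le t\le s'+n$, inequality (11) gives

$$c|u_t|^2\le L_t\le L_{s'}+C\delta\sum_{s'<j\le t}a_j^2\le C\delta^2/\ell.$$

On this interval, $\log P$ varies by $O(\delta/\ell)$ and $x$ varies by $O(h\delta)$. Thus $s'$ is $\delta/4$-quiet, and so $\gamma_{s'}<\delta/4$. We conclude that $a_{s'}+\gamma_{s'}\le\delta/2$.

A quiet time from Lemma 3 starts this process with constant $\delta$, within $\ell^4$ steps after $t_1$. Repeated halving reaches $\delta\asymp\ell^2\sqrt\theta$ in $O(\ell/\sqrt\theta)$ steps. We then repeat the argument at that level, and Lemma 5 covers the intervening times. ∎

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Part (i) follows from Lemma 6 and $\operatorname{dist}(x_t,\Gamma)\le Cha_t$.

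Write $\delta_*=\ell^2\sqrt\theta$. On any later window of $m\ge1/\theta$ steps, summing (10) gives $\sum\rho_j^2\le Cm\delta_*^3$. By Cauchy–Schwarz,

$$\sum\rho_ja_j\le Cm\delta_*^{5/2}\le m\theta^{6/5}.\tag{14}$$

Both variants have $r_j=\sqrt\kappa\,u_j+O(\rho_j)$. Hence (6) becomes

$$2\log(P_{j,i}/P_{j-1,i})=\kappa u_{j,i}^2-\theta+O(\rho_ja_j).\tag{15}$$

To prove (ii), let $M=\min(\theta^{-1/10},h^{-1/4})$. Consider the $\lceil M/\theta\rceil$ steps ending at $t$. Lemma 6 covers them if the constant in $t_0$ is large, because $1/(h\theta)=\alpha^{-1-\nu/2}$.

On this window, $|x_j-p|\le CMh\ell^4$. Consequently $G_j=\Lambda P_j$ satisfies

$$G_j+CM^{-2}I\succeq H(p),\qquad\operatorname{tr}G_j\ge S(p)-CM^{-2}.\tag{16}$$

Let $D=D(p)$, and define

$$\Psi_j=\sum_i\Big(G_{j,i}-D_i-D_i\log\frac{G_{j,i}}{D_i}\Big)\asymp\|G_j-D\|^2.$$

Since $D\succeq H(p)$, inequality (10) gives $u_j^\top(G_j-D)u_j\le C\rho_ja_j+C|x_j-p|a_j^2$. By (14) and (15),

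$$2(\Psi_j-\Psi_{j-1})\le-\theta\big(\operatorname{tr}G_j-S(p)\big)+\mathrm{err}_j,\tag{17}$$

where the errors are nonnegative and sum to at most $C(M\theta^{1/5}+M^2h\ell^8)\le C/M$.

Since $\Psi$ is bounded, some $j$ in the window has $\operatorname{tr}G_j\le S(p)+C/M$. At that time, Lemma 1 and (16) give $\Psi_j\le C/M$. By (16) and (17), $\Psi$ increases by at most $C/M$ during the rest of the window. Thus $\|\Lambda P_t-D\|\le CM^{-1/2}$, which proves (ii).

For (iii), note that $X_t=\frac{\kappa}{m\theta}\sum_ju_ju_j^\top$. By (ii) and the Hölder continuity of $D$, we have $\Lambda P_j=D(p)+O(\alpha^c)$ throughout this window. Summing (15) gives $(X_t)_{ii}=1+O(\alpha^c)$. By (10) and (14),

$$\langle D(p)-H(p),X_t\rangle=\frac{\kappa}{m\theta}\sum_ju_j^\top R_ju_j+O(\alpha^c)=O(\alpha^c).$$

Decreasing $c$ completes the proof. ∎

*Proof of Theorem 2.* Sum (12) over $m=\lceil1/\theta\rceil$ steps. By (14) and Lemma 6, the total error is at most

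$$Cm\alpha^2\big(\theta^{1/5}+\ell^6\theta/\alpha\big).$$

This is $o(m\alpha^2)$ because $\nu>1$. Using Theorem 1 and $\Lambda/(8\kappa(1-\mu))=\omega$, we obtain

$$p_{t+m+1}-p_{t+1}=-m\alpha^2\Big(\omega\operatorname{grad}_{D(p_t)}\langle H(\cdot),X_t\rangle(p_t)+o(1)\Big).$$

This is an Euler step of length $m\alpha^2\to0$, with bounded velocity. Along any sequence of runs with $\alpha\to0$, pass to a subsequence on which the interpolated paths converge uniformly to a Lipschitz curve $p(\tau)$. Pass to a further subsequence on which the piecewise constant matrices $X_t$ converge weakly in $L^2$ to $X(\tau)$.

Theorem 1(iii) gives $X(\tau)\in\mathcal X(p(\tau))$ almost everywhere. The velocity is continuous in $p$ and linear in $X$, so the limit solves (3). Every sequence has such a subsequence, so the distance to the solution set tends to zero.

Finally, the function $\tau'\mapsto S(p(\tau'))-\langle H(p(\tau')),X(\tau)\rangle$ is nonnegative and vanishes at $\tau'=\tau$. Its derivative there is zero for almost every $\tau$. Together with (3), this gives the formula for $\frac d{d\tau}S(p)$. ∎

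### E. Proof of Theorem 3

By scaling, take $\alpha=1$. The box then has radius $B=n^2$, and $\sigma=\gamma/(\chi dB)$. In this appendix, write

$$G_t=Hx_t-\zeta_t,\qquad u_t=P_t^{-1}G_t,\qquad A_t=P_t^{-1/2}HP_t^{-1/2}.$$

The iteration is $P_{t,i}^2=\beta P_{t-1,i}^2+\theta G_{t,i}^2$ and $x_{t+1}=\operatorname{Clip}(x_t-u_t)$. All constants are absolute.

We always have $P_{t,i}\le2B$. If $\|A_{t-1}\|\le3$, then $P_{t-1,i}\ge H_{ii}/3$, and therefore

$$|u_{t,i}|\le6B,\qquad-\theta\le\log(P_{t,i}/P_{t-1,i})\le13\theta B^2=13n^{-3}.\tag{18}$$

Divide time into blocks of $n$ steps. Consider the block following a time $s$ at which $\lambda=\|A_s\|\in[2+\gamma/4,2+\gamma/2]$. Since $P$ decays slowly, (18) holds throughout the block. Let $U$ be the set of coordinates clipped in steps $s+1,\dots,s+n-1$.

*Step 1: Every nearly top eigenvector has mass on $U$.* Condition on the run through step $s$. Let $\xi$ be a unit eigenvector of $A_s$ with eigenvalue at least $\lambda-\frac1{10n}$. We claim that

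$$\Pr\big(|\xi_U|\le\tfrac1{10n}\big)\le(dn\chi)^{O(1)}e^{-\gamma n/5}.\tag{19}$$

Fix the later noise. Take two runs in this event whose vectors $G_{s+1}$ differ by $rP_s^{1/2}\xi$, with $r\ne0$. Let $U$ and $U'$ be their clipped sets. Using tildes for differences, put $z_t=P_s^{1/2}\tilde x_t$ and $q_t=P_s^{-1/2}\tilde G_t$. Then $q_{s+1}=r\xi$, and $q_t=A_sz_t$ afterwards.

By (18), $P_{t,i}=(1+O(n^{-2}))P_{s,i}$. Also, $|\tilde P_{t,i}|\le O(\theta B)\sum_{s<j\le t}|\tilde G_{j,i}|$. It follows that

$$z_{t+1}=\Theta_t\Big(z_t-q_t+O(n^{-2})\max_{s<j\le t}|q_j|\Big),$$

where $\Theta_t$ is diagonal, has entries in $[0,1]$, and equals 1 outside $U\cup U'$.

The matrix $K=(A_s-I)/(\lambda-1)$ is a contraction. Both $|\Theta_t\xi-\xi|$ and $|\Theta_tK\xi-\xi|$ are at most $\frac3{10n}$. Induction on $j\le n-2$ now gives

$$\Big|\frac{z_{s+2+j}}{-r(1-\lambda)^j}-\xi\Big|\le(j+1)\Big(\frac3{10n}+O(n^{-2})\Big)\le\frac12.$$

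Both runs stay in the box, so $|r|(1+\gamma/4)^{n-2}\le(dn)^{O(1)}$. A subset of the noise cube whose sections in one direction have length at most $l$ has probability at most $l\sqrt d/(2\sigma)$. This proves (19).

Apply a union bound over the blocks and over an eigenbasis of each $A_s$. With probability at least $1-\gamma$, none of these events occurs. We assume this from now on.

*Step 2: Clipping enlarges the matrix.* If $P_{t,i}\ge H_{ii}$, diagonal dominance gives

$$|x_{t,i}-u_{t,i}|\le B-(H_{ii}B/2-\sigma)/P_{t,i}<B.$$

A coordinate clipped at step $t$ therefore has $P_{t,i}<H_{ii}$. It also has $|x_{t+1,i}|=B$, so $|G_{t+1,i}|\ge H_{ii}B/2-\sigma\ge P_{t,i}B/3$. Consequently,

$$\log(P_{s+n,i}/P_{s,i})\ge-\theta n+\tfrac1{20}\theta B^2\,\mathbf 1_{i\in U}.\tag{20}$$

*Step 3: Dual feasibility.* We use a trace potential, as matrix multiplicative weights methods do [19]. Let $k=n^2$ and $w_i=(A_s^k)_{ii}/\operatorname{tr}A_s^k$. Eigenvalues below $\lambda-\frac1{10n}$ contribute a fraction at most $de^{-n/30}\le\frac12$ of this trace. By Step 1, $\sum_{i\in U}w_i\ge1/(200n^2)$.

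The Lieb–Thirring inequality [21] states that $\operatorname{tr}(EAE)^k\le\operatorname{tr}(E^kA^kE^k)$ for $A,E\succeq0$ and $k\ge1$. With $E^2=P_sP_{s+n}^{-1}$ and (20), it gives

$$\frac{\operatorname{tr}A_{s+n}^k}{\operatorname{tr}A_s^k}\le\sum_iw_i\Big(\frac{P_{s,i}}{P_{s+n,i}}\Big)^k\le e^{n^{-4}}\Big(1-\frac1{8000n^3}\Big)\le1.$$

Thus $(\operatorname{tr}A^k)^{1/k}$ does not increase over such a block. If a block starts with $\|A_s\|<2+\gamma/4$, then at its end this quantity is at most $(2+\gamma/4)d^{1/k}e^{\theta n}\le2+\gamma/2$.

Initially $\|A_{-1}\|\le3/2$. By induction, $\|A_t\|\le2+\gamma$ for every $t<T$. Hence $\bar D\succeq H$.

*Step 4: Primal feasibility and the duality gap.* Summing $\theta u_{t,i}^2\le2\log(P_{t,i}/P_{t-1,i})-\log\beta$ gives

$$X_{ii}\le1+\theta+2n^{-1}\log(2B)\le1+\gamma.$$

Expand $(u_t-2x_t)^\top H(u_t-2x_t)\ge0$ and substitute $Hx_t=P_tu_t+\zeta_t$. Clipping does not increase $|\cdot|_{P_t}$, so

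$$u_t^\top Hu_t\ge2|u_t|_{P_t}^2+2|x_{t+1}|_{P_t}^2-2|x_t|_{P_t}^2-28\gamma/\chi.\tag{21}$$

Let $\mathcal E=\sum_{t<T}|u_t|_{P_t}^2$. The update of $P$ and (18) give

$$0\le P_{t,i}-\sqrt\beta P_{t-1,i}\le\tfrac\theta2(1+36n^{-3})P_{t,i}u_{t,i}^2.\tag{22}$$

Sum (21) by parts, using (22), $x_0=0$ and $|x_{t,i}|\le B$. This yields

$$\langle H,X\rangle\ge2(1-n^{-3})\mathcal E/T-28\gamma/\chi.$$

The matrices $P_t'=P_t-\beta^{(t+1)/2}I$ are nonnegative and start at $P'_{-1}=0$. They satisfy $P'_t-\sqrt\beta P'_{t-1}=P_t-\sqrt\beta P_{t-1}$. Summing (22) therefore gives

$$(1+36n^{-3})\,\mathcal E\ge\sum_{t<T}\operatorname{tr}P_t'.$$

For $t\ge\gamma T$, we have $\operatorname{tr}(P_t-P_t')\le de^{-\gamma n/2}\le\gamma/\chi$. Finally, $\operatorname{tr}\bar D\ge\operatorname{tr}H\ge1/\chi$. Combining these estimates proves $\langle H,X\rangle\ge(1-C\gamma)\operatorname{tr}\bar D$. ∎
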